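# Uniqueness of Sparsest Solutions via the Absolute Gram Matrix: the Optimal Order Is $m^{2/3}$ for $3m\le n\le m^{4/3-\varepsilon}$

Claude

*Autonomous unpublished manuscript*

**Abstract.** The mutual coherence, the coherence rank, and the Babel and sub-Babel functions bound the spark of an $m\times n$ matrix using only upper bounds on the absolute entries of its Gram matrix. For $n\ge 3m$ they certify a spark of at most $O(\sqrt m)$, under any scaling. We ask how far arbitrary conditions of this kind can go. For $n\ge 3m$, none of them certifies a spark greater than $2+(3m)^{2/3}$. For fixed $\varepsilon>0$ and $3m\le n\le m^{4/3-\varepsilon}$, this order is attained. The limit follows from an extension of the Welch bound to $s\times s$ submatrices, whose order is sharp when $n\ge 2m$ and $n^{1/2+\varepsilon}\le s\le m^{2/3-\varepsilon}$. The square root can also be exceeded at every polynomial width: if $m<n\le m^\gamma$ and $m$ is large in terms of $\gamma$, then the absolute Gram entries of some matrix certify a spark of at least $\frac18m^{1/2+c/\log(2\gamma)}$, with an absolute constant $c>0$. The constructions are probabilistic, and we do not claim that the optimal condition can be checked efficiently.

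## 1 Introduction

Let $A$ be a real $m\times n$ matrix with $2\le m<n$ and nonzero columns $a_1,\dots,a_n$. We are interested in conditions under which a solution of
$$Ax=b$$
has fewer nonzero components than every other solution. Write $\|x\|_0$ for the number of nonzero components of $x$, and $\mathrm{Spark}(A)$ for the size of a smallest linearly dependent set of columns. The basic criterion is the following.

**Theorem 1.1** ([8]). *A solution with $\|x\|_0<\mathrm{Spark}(A)/2$ is the unique sparsest solution.*

The spark is usually estimated through the Gram matrix. All quantities below are computed after the columns have been normalized to unit length. Put
$$G=A^TA,\qquad E=\mathrm{abs}(G)-I,$$
where $\mathrm{abs}$ acts entrywise. The largest entry of $E$ is the mutual coherence $\mu(A)$, and $\mathrm{Spark}(A)\ge1+1/\mu(A)$.

Now add up the $k$ largest entries in each row of $E$. The largest of these $n$ sums is the Babel function $\mu_1(k)$ of Tropp [15]. The second largest, counted with multiplicity, is the sub-Babel function $\mu_1^{(2)}(k)$ of Zhao [18].

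**Theorem 1.2** ([18, Theorem 3.1]). *Every such matrix satisfies*
$$\mathrm{Spark}(A)\ge q^*(A):=\min\{q:\ \mu_1(q-1)\,\mu_1^{(2)}(q-1)\ge1\}.$$

Zhao also proves a bound in terms of the coherence rank, and improves the coherence bounds by replacing $A$ with $WA$ for a nonsingular $W$. Each of these estimates keeps a few statistics of an absolute Gram matrix, and each is $O(\sqrt m)$ when $n\ge3m$ (Proposition 2.4). This leads to the question: *How large a spark can be certified if the whole absolute Gram matrix is used?*

We call a lower bound on the spark *sign-blind* if it uses nothing but upper bounds on the numbers $|G_{ij}|$; Section 2 gives the precise definition. There is a largest sign-blind bound, which we denote by $\kappa(A)$. Our main result is that
$$\kappa(A)\le 2+(3m)^{2/3}\quad\text{whenever } n\ge3m,$$
and that
$$\max_{A\in\mathbb R^{m\times n}}\kappa(A)=\Theta_\varepsilon(m^{2/3})\quad\text{for } 3m\le n\le m^{4/3-\varepsilon}.$$
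In this range, therefore, the best sparsity level certified by the coherence-type conditions of [18] can be raised by a factor of order $m^{1/6}$ without using signs. No scaling takes a sign-blind bound beyond order $m^{2/3}$. A different construction shows that, for every fixed $\gamma>1$, $\kappa(A)$ can exceed $\sqrt m$ by a power of $m$ when $m<n\le m^\gamma$.

The square-root barrier is well known for Gershgorin's theorem [3] and for the verifiable conditions of Juditsky and Nemirovski [10]. Bourgain et al. [4] first passed it with explicit restricted isometries, by exploiting cancellation. The closest recent work is that of Kümmerle and Mixon [12], who construct explicit restricted isometries of order $m^{2/3-o(1)}$. Our upper bound shows that, for $n\ge3m$, no sign-blind argument can improve their exponent, for any matrix. Our lower bounds do not follow from the restricted isometry property itself, since Gaussian matrices have $\kappa(A)=O(\sqrt m)$ (Remark 3.3). We make no claim about explicit constructions.

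Section 2 introduces $\kappa(A)$ and compares it with the earlier bounds. The upper bound is proved in Section 3, and its sharpness in Section 4. Section 5 treats wider matrices. Logarithms are natural.

## 2 The best condition based on the absolute Gram matrix

### 2.1 Perron function and absolute spark

For a symmetric nonnegative matrix, the largest eigenvalue $\rho(\cdot)$ equals the spectral norm and is nondecreasing in the entries. We write $E_{SS}$ for the principal submatrix of $E$ indexed by $S$.

**Definition 2.1.** *The Perron function and the absolute spark of $A$ are*
$$\rho_s(A)=\max_{|S|\le s}\rho(E_{SS}),\qquad \kappa(A)=\min\{s:\rho_s(A)\ge1\}.$$

In particular, $\rho_2(A)=\mu(A)$.

**Definition 2.2.** *Let $\mathcal B(A)$ be the set of matrices $B$ with $n$ unit columns and any number of rows such that $\mathrm{abs}(B^TB)\le\mathrm{abs}(G)$ entrywise. A lower bound for $\mathrm{Spark}(A)$ is sign-blind if it is a lower bound for $\mathrm{Spark}(B)$ for every $B\in\mathcal B(A)$.*

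Here a matrix with independent columns has infinite spark. The next statement is a form of the classical comparison principle behind Gershgorin-type theorems (see [9, 16]).

**Proposition 2.3.** *We have $\kappa(A)=\min_{B\in\mathcal B(A)}\mathrm{Spark}(B)$. Hence $\kappa(A)$ is the largest sign-blind bound, and a solution of $Ax=b$ with $\|x\|_0<\kappa(A)/2$ is the unique sparsest solution.*

*Proof.* For $B\in\mathcal B(A)$ and every index set $S$,
$$\|B_S^TB_S-I\|\le\rho(E_{SS}).\tag{1}$$
If the columns of $B_S$ are dependent, the left side is at least $1$. Thus $\kappa(A)\le\mathrm{Spark}(B)$. Taking $B=A$ shows that $\kappa(A)$ is finite.

Conversely, let $|S|=\kappa(A)$ and $\rho=\rho(E_{SS})\ge1$. The matrix $I-E_{SS}/\rho$ is singular and positive semidefinite, with unit diagonal. Its direct sum with an identity matrix is the Gram matrix of some $B\in\mathcal B(A)$, and the columns of $B_S$ are dependent. The uniqueness claim follows from Theorem 1.1. $\Box$

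By (1), $\rho_s(A)$ also bounds the restricted isometry constant of order $s$ of every $B\in\mathcal B(A)$. If $\rho_s(A)\le1$, this bound is attained, as one sees by using $I-E_{SS}$ in the proof above.

### 2.2 Comparison with coherence and Babel bounds

The Gram matrix of $N$ unit vectors in $\mathbb R^m$ has trace $N$ and rank at most $m$. Its squared Frobenius norm is therefore at least $N^2/m$, which means that
$$\frac1N\sum_{i\ne j}(a_i^Ta_j)^2\ge\frac Nm-1.\tag{2}$$

**Proposition 2.4.** *We have $q^*(A)\le\kappa(A)$. If $n\ge3m$, then $q^*(WA)<3\sqrt m+2$ for every nonsingular $W$.*

*Proof.* Take $S$ with $|S|=\kappa(A)$ and $\rho(E_{SS})\ge1$. The diagonal of $E_{SS}$ is zero, so Brauer's theorem [18, Theorem 2.4] bounds $\rho(E_{SS})^2$ by the product of the sums of two distinct rows. That product is at most $\mu_1(|S|-1)\mu_1^{(2)}(|S|-1)$. This proves the first claim.

For the second claim we may take $W=I$, since $A$ is arbitrary. Let $k=\lceil3\sqrt m\rceil$, and suppose that $\mu_1^{(2)}(k)<1$. Then we can choose $N=3m-1$ rows of $E$ in each of which the $k$ largest entries sum to less than $1$. Every other entry of such a row is less than $1/k$. For the corresponding $N$ columns of $A$, the left side of (2) is less than $1+N/k^2<4/3$, while the right side is at least $3/2$. Hence $\mu_1^{(2)}(k)\ge1$ and $q^*(A)\le k+1$. $\Box$

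The coherence, Babel and coherence-rank bounds are all at most $q^*(A)$, by the proofs of Propositions 3.2 and 3.3 in [18]. (The latter proof needs the coherence rank to be at most $q^*-1$. This holds whenever the coherence-rank bound applies, because the rank is then at most $1/\mu\le q^*-1$.) So Proposition 2.4 covers all these bounds and their scaled versions.

## 3 A Welch-type bound for the Perron function

By (2), the entries of $E$ must have a large sum of squares. Large entries force a large Perron root on a star, while many small entries force one on a random subset. Balancing the two effects gives the following inequality.

**Theorem 3.1.** *For $2\le s\le n$,*
$$\rho_s(A)^2\left(1+\frac{n-s}{(s-1)^{3/2}}\right)\ge\frac nm-1.\tag{3}$$

For $s=2$ this is exactly the Welch bound [17].

*Proof.* Write $\rho=\rho_s(A)$ and $r_i=\sum_jE_{ij}$. Let $T_i$ index the $s-1$ largest off-diagonal entries in row $i$, and put $S=T_i\cup\{i\}$. The Euclidean norm of a row of $E_{SS}$ is at most $\rho(E_{SS})$, so
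$$\sum_{j\in T_i}E_{ij}^2\le\rho^2.$$
Each of the remaining $n-s$ off-diagonal entries of row $i$ is therefore at most $\rho/\sqrt{s-1}$. As they are the smallest ones, their sum is at most $r_i(n-s)/(n-1)$. Hence
$$\sum_jE_{ij}^2\le\rho^2+\frac{\rho}{\sqrt{s-1}}\cdot\frac{n-s}{n-1}\,r_i.\tag{4}$$

Next let $S$ be a uniformly random set of $s$ indices, with indicator vector $\mathbf 1_S$. Then
$$\rho\ge\mathbb E\,\frac{\mathbf 1_S^TE\mathbf 1_S}{s}=\frac{s-1}{n(n-1)}\sum_ir_i.\tag{5}$$
Averaging (4) over $i$, and applying (5) on the right and (2) on the left, gives (3). $\Box$

**Corollary 3.2.** (i) *If $\rho_s(A)\le\delta$ and $n>(1+\delta^2)m$, where $s\le n$, then*
$$s\le1+\left(\frac{\delta^2mn}{n-(1+\delta^2)m}\right)^{2/3}.$$

(ii) *If $n>2m$, then for every nonsingular $W$,*
$$\kappa(WA)\le2+\left(\frac{mn}{n-2m}\right)^{2/3}.$$
*For $n\ge3m$ the right side is at most $2+(3m)^{2/3}$.*

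(iii) *If $n\ge2m$ and $2\le s\le m^{2/3}$, then $\rho_s(A)\ge(s-1)^{3/4}/(2\sqrt m)$.*

*Proof.* Part (i) is trivial for $s=1$, and otherwise follows by rearranging (3). For (ii), apply (i) to $WA$ with $\delta=1$ and $s=\kappa(WA)-1$. In (iii), the bracket in (3) is at most $2n/(s-1)^{3/2}$, and the right side of (3) is at least $n/(2m)$. $\Box$

Part (ii) includes the scalings of [18, Section 4.2] that depend on $b$ or on the singular value decomposition of $A$.

**Remark 3.3.** The usual good matrices are far from this limit. For an equiangular frame, $\rho_s=(s-1)\mu$, so $\kappa=\lceil1+1/\mu\rceil$. For a Gaussian matrix, the mean entry of $E$ has order $m^{-1/2}$ with high probability, so (5) gives $\kappa=O(\sqrt m)$. The proof of Theorem 3.1 suggests looking instead for Gram entries of size $m^{-1/3}$ on a fraction $m^{-1/3}$ of the pairs, with much smaller entries elsewhere.

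## 4 Matrices attaining the bound

### 4.1 A frame from an elliptic quadric

A frame with this pattern comes from the strongly regular graph of an elliptic quadric (see [5, 6]). We claim no novelty for this frame, or for the use of finite geometry to reach the exponent $2/3$ (compare [12]).

Let $p$ be an odd prime and $\nu$ a nonsquare in $\mathbb F_p$. On $V=\mathbb F_p^4$ put
$$Q(x)=x_1x_2+x_3^2-\nu x_4^2,\qquad [x,y]=Q(x+y)-Q(x)-Q(y).$$
Let $\Omega=\{\xi\in V:Q(\xi)=0\}$ and $\psi(t)=e^{2\pi it/p}$.

The form $x_3^2-\nu x_4^2$ takes the value $0$ once and every other value $p+1$ times. It follows that $\sum_{x\in V}\psi(tQ(x))=-p^2$ for $t\ne0$. Completing the square gives
$$\sum_{\xi\in\Omega}\psi([x,\xi])=\frac1p\sum_{t\in\mathbb F_p}\sum_{\xi\in V}\psi\big(tQ(\xi)+[x,\xi]\big)=p^3\,\mathbf 1_{\{x=0\}}-p^2\,\mathbf 1_{\{Q(x)=0\}}+p.$$
In particular, $|\Omega|=p(p^2-p+1)\le p^3$.

Define the real $\Omega\times V$ matrix
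$$\Phi_{\xi,x}=|\Omega|^{-1/2}\left(\cos\frac{2\pi[x,\xi]}p+\sin\frac{2\pi[x,\xi]}p\right).$$
Let $H$ be the adjacency matrix of the graph on $V$ in which distinct $x,y$ are joined if $Q(x-y)=0$, and let $J$ be the all-ones matrix. We have $\Omega=-\Omega$ and
$$(\cos u+\sin u)(\cos v+\sin v)=\cos(u-v)+\sin(u+v).$$
The character sum above therefore yields
$$(p^2-p+1)\,\Phi^T\Phi=p(p-1)I-pH+J.\tag{6}$$

Write $\lambda(S)=\rho(H_{SS})$. By (6), the columns of $\Phi$ are unit vectors. Their absolute inner products are at most $1/p$ for adjacent pairs and at most $2/p^2$ for other pairs. So the matrix $E$ associated with $\Phi$ satisfies
$$\rho(E_{SS})\le\frac{\lambda(S)}p+\frac{2|S|}{p^2}.\tag{7}$$
Since the left side of (6) is positive semidefinite, we also have
$$\lambda(S)\le p-1+|S|/p.\tag{8}$$

### 4.2 Removing dense subsets

The whole frame is not suitable, because the graph contains cliques of size $p$. We show that there are so few minimal dense sets that a random choice of columns avoids all of them.

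Encoding sets by small samples and then taking a random subset is the method of Kleitman and Winston [11] and Alon and Rödl [1]; see also [13]. Here the sample is weighted by a Perron vector, which avoids logarithmic losses. The vertex-deletion estimate in Step 1 is standard in spectral graph theory (see [14]).

**Lemma 4.1.** *Let $0<\varepsilon\le1$. There is $K=K(\varepsilon)$ such that, for every sufficiently large prime $p$, some $X\subseteq V$ with $|X|\ge p^{4-\varepsilon}$ satisfies*
$$\lambda(S)\le K\sqrt{|S|}+p^{1-\varepsilon/10}\qquad\text{for all } S\subseteq X \text{ with } |S|\le p^2.$$

*Proof.* Put
$$\beta=\frac\varepsilon{10},\qquad \eta=\frac\beta{20},\qquad c_0=\eta\sqrt{\beta/8},\qquad K=\frac8{c_0},$$
and let
$$\theta(s)=\max\{K\sqrt s,\ p^{1-3\beta}s^\beta\}.$$
Call $S\subseteq V$ *critical* if $|S|\le p^2$, $\lambda(S)>\theta(|S|)$, and no proper subset of $S$ has these properties. For $s\le p^2$ we have $\theta(s)\le K\sqrt s+p^{1-\beta}$. It thus suffices to find a large $X$ that contains no critical set.

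*Step 1: the Perron vector of a critical set has no small entry.* Let $S$ be critical, with $s=|S|$ and $\lambda=\lambda(S)$. Let $f\ge0$ be a unit eigenvector of $H_{SS}$ for $\lambda$. Setting the coordinate $f(x)$ to zero changes $f^THf$ from $\lambda$ to $\lambda(1-2f(x)^2)$. By minimality,
$$\lambda(1-2f(x)^2)\le\lambda(S\setminus\{x\})\le\theta(s-1)\le(1-1/s)^\beta\theta(s)\le(1-\beta/s)\lambda.$$
Hence $f(x)\ge\sqrt{\beta/(2s)}$ for every $x\in S$.

*Step 2: a small sample detects every point of $S$.* Let $w=\eta\sqrt s\,f$. Round each $w(x)$ independently to one of its neighbouring integers $g(x)$, so that $\mathbb Eg(x)=w(x)$. Put $g=0$ outside $S$. Then
$$\mathbb E\|g\|_2^2\le\|w\|_2^2+\|w\|_1\le2\eta s,$$
so $\|g\|_2^2\le4\eta s$ with probability at least $1/2$.

For $y\in S$, the number $(Hg)(y)$ is a sum of independent $\{0,1\}$-valued variables, some of them constant. By Step 1, its mean is
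$$\lambda w(y)\ge2c_0\lambda\ge16\sqrt s.$$
By Chernoff's inequality, it is below half its mean with probability at most $e^{-2\sqrt s}$. Since $se^{-2\sqrt s}<1/2$, there is a nonnegative integer vector $g$ such that
$$\|g\|_1\le\|g\|_2^2\le4\eta s,\qquad S\subseteq Y(g):=\{y\in V:(Hg)(y)\ge c_0\theta(s)\}.\tag{9}$$

*Step 3: the set $Y(g)$ is small.* Let $T\subseteq Y(g)$ with $|T|\le p^2$. The union $U$ of $T$ and the support of $g$ has at most $2p^2$ points, so $\lambda(U)\le3p$ by (8). Therefore
$$c_0\theta(s)|T|\le\mathbf 1_T^THg\le3p\sqrt{|T|}\,\|g\|_2\le3p\sqrt{|T|s},$$
which gives
$$|T|\le\frac{9p^2s}{c_0^2\theta(s)^2}.$$
Since $c_0\theta(s)\ge8\sqrt s$, the right side is less than $p^2$. So $Y(g)$ has no subset of size $p^2$, and we may take $T=Y(g)$. Using $\theta(s)\ge p^{1-3\beta}$, we obtain
$$|Y(g)|\le9c_0^{-2}p^{6\beta}s.$$

*Step 4: counting.* For a given $s$, the number of nonnegative integer vectors with $\|g\|_1\le4\eta s$ is at most $(p^4+1)^{4\eta s}\le p^{\beta s}$. For large $p$, each $Y(g)$ arising in (9) has at most
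$$(9ec_0^{-2}p^{6\beta})^s\le p^{7\beta s}$$
subsets of size $s$. Hence there are at most $p^{8\beta s}$ critical sets of size $s$.

Put each point of $V$ into $X$ independently with probability $2p^{-10\beta}$. The expected number of critical subsets of $X$ is at most $\sum_{s\ge1}(2p^{-2\beta})^s$, which tends to $0$ as $p\to\infty$. By Chebyshev's inequality, $|X|\ge p^{4-\varepsilon}$ with probability tending to $1$. $\Box$

### 4.3 The optimal order

We can now show that parts (ii) and (iii) of Corollary 3.2 are sharp in the following ranges.

**Theorem 4.2.** *For $0<\varepsilon\le1$ there are positive constants $c_\varepsilon$ and $C_\varepsilon$ with these properties.*

(i) *If $3m\le n\le m^{4/3-\varepsilon}$, then*
$$c_\varepsilon m^{2/3}\le\max_{A\in\mathbb R^{m\times n}}\kappa(A)\le2+(3m)^{2/3}.$$

(ii) *If $n\ge2m$ and $s$ is an integer with $n^{1/2+\varepsilon}\le s\le m^{2/3-\varepsilon}$, then*
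$$\frac{(s-1)^{3/4}}{2\sqrt m}\le\min_{A\in\mathbb R^{m\times n}}\rho_s(A)\le C_\varepsilon\frac{s^{3/4}}{\sqrt m}.$$

*Proof.* By Corollary 3.2, only the constructions are needed. After adjusting the constants, we may assume that $m$ is large in terms of $\varepsilon$. It suffices to use at most $m$ rows, since zero rows can be appended.

Suppose that $p$ is large and $n\le p^{4-\varepsilon}$. Let $A_0$ consist of $n$ columns of $\Phi$ indexed by points of the set $X$ in Lemma 4.1. By (7),
$$\rho_s(A_0)\le(K+2)\frac{\sqrt s}p+p^{-\varepsilon/10}\qquad(s\le p^2).\tag{10}$$

(i) Choose a prime $p\in[m^{1/3}/2,\,m^{1/3}]$. Then $n\le(2p)^{4-3\varepsilon}\le p^{4-\varepsilon}$. The right side of (10) is less than $1$ for $s\le p^2/(2K+4)^2$. Hence $\kappa(A_0)\ge m^{2/3}/(4K+8)^2$.

(ii) Choose a prime $p\in[\sqrt s,\,2\sqrt s]$. Then $p\ge m^{1/4}$ and $n\le p^{4/(1+2\varepsilon)}\le p^{4-\varepsilon}$. By (10), $\rho_s(A_0)\le K+3$.

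Next choose a prime $\ell$ between $\frac12\sqrt{m/p^3}$ and $\sqrt{m/p^3}$. It satisfies
$$\ell\ge\frac{\sqrt m}{6s^{3/4}}\ge\frac{m^{3\varepsilon/4}}6.$$
Let $h=\lceil4/\varepsilon\rceil$. For large $m$ we have $h<\ell$ and $\ell^h\ge m^2\ge n$. Following DeVore [7], take $n$ distinct polynomials of degree at most $h$ over $\mathbb F_\ell$, and let $v_1,\dots,v_n\in\mathbb R^{\ell^2}$ be the normalized indicator vectors of their graphs. Then $|v_i^Tv_j|\le h/\ell$ for $i\ne j$.

Let the $i$th column of $A$ be the tensor product of the $i$th column of $A_0$ with $v_i$. This matrix has at most $p^3\ell^2\le m$ rows, and
$$\rho_s(A)\le\frac h\ell\,\rho_s(A_0)\le6h(K+3)\frac{s^{3/4}}{\sqrt m}.\qquad\Box$$

For the matrices in (i), Proposition 2.3 certifies uniqueness whenever $\|x\|_0<c_\varepsilon m^{2/3}/2$. By Proposition 2.4, the coherence and Babel bounds of [18] stop below $\frac32\sqrt m+1$ for every scaling of the same matrices.

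## 5 Wider matrices via tensor products

The frame of Section 4 has only about $m^{4/3}$ columns. For wider matrices we use the fact that, for a standard Gaussian variable, the mean absolute value is smaller than the standard deviation. Tensor products multiply this gain. Random subsets of tensor powers were used by Alon and Szegedy [2] to construct nearly orthogonal sets. Here we have to control the total weight on every small set of columns.

**Theorem 5.1.** *There are absolute constants $c,C>0$ such that the following holds. If $\gamma>1$, $m\ge(C\gamma)^{16}$ and $m<n\le m^\gamma$, then some $A\in\mathbb R^{m\times n}$ satisfies*
$$\kappa(A)\ge\tfrac18\,m^{1/2+c/\log(2\gamma)}.$$

*Proof.* Take $C=1601$, and put
$$r=\lceil1600\gamma\rceil^2,\qquad t=\left\lfloor\frac{\log m}{8\log r}\right\rfloor,\qquad d=\lfloor m^{1/t}\rfloor.$$
Since $m\ge r^8$ and $\log r\le\sqrt r$, we have
$$t\ge\frac{\log m}{16\log r},\qquad d\ge r^8,\qquad n\le e^{rt/100}.\tag{11}$$
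Let $u_{ij}$, for $1\le i\le n$ and $1\le j\le t$, be independent uniform unit vectors in $\mathbb R^d$. The columns of $A$ are $a_i=u_{i1}\otimes\cdots\otimes u_{it}$, padded with zeros to length $m$. For $i\ne k$ write
$$w_{ik}=d^{t/2}E_{ik}=\prod_{j=1}^t\sqrt d\,|u_{ij}^Tu_{kj}|.$$

We use one comparison twice. A standard Gaussian vector $z\in\mathbb R^d$ is a uniform unit vector $u$ multiplied by an independent length, and $\mathbb E\|z\|^l\ge d^{l/2}$ for $l\ge2$. Hence, for any vectors $v_1,\dots,v_l$ with $l\ge2$,
$$\mathbb E\prod_{i=1}^l\sqrt d\,|u^Tv_i|\le\mathbb E\prod_{i=1}^l|z^Tv_i|.\tag{12}$$

*Step 1: regular pairs.* Call a pair $\{i,k\}$ *regular* if $\sum_jd\,(u_{ij}^Tu_{kj})^2\le rt$. Applying (12) to the even moments gives $\mathbb E\exp(d(u^Tv)^2/4)\le\sqrt2$ for every unit vector $v$. So a pair fails to be regular with probability at most
$$2^{t/2}e^{-rt/4}\le n^{-3}.$$
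For a regular pair, the arithmetic–geometric mean inequality gives $w_{ik}\le M:=r^{t/2}$.

*Step 2: a product estimate.* Let $R$ be a set of $r$ indices. Condition on the vectors $u_{ij}$ with $i\in R$, and suppose that all pairs in $R$ are regular. We claim that, for $k\notin R$,
$$\mathbb E\prod_{i\in R}w_{ki}\le0.87^{rt}.\tag{13}$$
Let $\Sigma_j$ be the Gram matrix of $(u_{ij})_{i\in R}$. By independence and (12), the left side of (13) is at most $\prod_jP_j$, where $P_j$ is the mean of $|\zeta_1\cdots\zeta_r|$ for $\zeta\sim N(0,\Sigma_j)$.

Regularity gives
$$\sum_j\|\Sigma_j-I\|_F^2\le r^3t/d\le t/r^5.$$
For all but at most $400t/r^5$ values of $j$, the eigenvalues of $\Sigma_j$ therefore lie in $[0.95,1.05]$. For such $j$, the density of $N(0,\Sigma_j)$ is at most $(1.05/0.95)^{r/2}$ times that of $N(0,1.05I)$. Consequently
$$P_j\le\left(\frac{1.05}{0.95}\cdot\frac{2.1}\pi\right)^{r/2}\le0.86^r.$$
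For the other values of $j$, Hölder's inequality gives $P_j\le r^{r/2}$. Since $0.86\,(\sqrt r/0.86)^{400/r^5}\le0.87$ for $r\ge10$, (13) follows.

*Step 3: few columns have a large total weight on a given set.* Let $L=r^{2t}$, and let $T$ be a set of at most $L$ indices. Call $k\notin T$ *heavy for $T$* if
$$\max_{i\in T}w_{ki}\le M\qquad\text{and}\qquad\sum_{i\in T}w_{ki}>rM+0.9^tL.$$
Consider the sum of $w_{ki_1}\cdots w_{ki_r}$ over all ordered $r$-tuples of distinct indices in $T$. If $k$ is heavy, summing over one index at a time shows that this sum is at least $(0.9^tL)^r$.

Condition on the vectors $u_{ij}$ with $i\in T$, and suppose that all pairs in $T$ are regular. By (13), the sum has mean at most $L^r0.87^{rt}$. Markov's inequality and (11) give
$$\mathbb P(k\text{ is heavy for }T)\le(0.87/0.9)^{rt}\le e^{-3rt/100}\le n^{-3}.$$
These events are conditionally independent for different $k$. Hence the probability that some such $T$ has at least $L$ heavy indices is at most $n^L\cdot n^L\cdot n^{-3L}\le1/n$.

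Together with Step 1, this shows that there is an outcome in which all pairs are regular and every $T$ with $|T|\le L$ has fewer than $L$ heavy indices. Fix such an outcome.

*Step 4: the Perron root.* Let $s=\frac18d^{t/2}0.9^{-t}$, so that $s\ge L$. Given $S$ with $|S|\le s$, partition it into at most $2s/L$ blocks of size at most $L$. Call $(k,i)\in S\times S$ *exceptional* if $k$ lies in the block of $i$ or is heavy for that block. There are at most $2Ls$ exceptional pairs.

Write $d^{t/2}E_{SS}=D'+D''$, where $D'$ retains the entries for which $(k,i)$ or $(i,k)$ is exceptional. Both matrices are symmetric and nonnegative, and
$$\rho(D')\le\|D'\|_F\le M\sqrt{4Ls}=2r^{3t/2}\sqrt s.$$
Each block contributes at most $rM+0.9^tL\le2\cdot0.9^tL$ to any row sum of $D''$. Hence $\rho(D'')\le4\cdot0.9^ts$. Using $d\ge r^8$, we obtain
$$\rho(E_{SS})\le d^{-t/2}\left(4\cdot0.9^ts+2r^{3t/2}\sqrt s\right)\le\frac12+(0.9r)^{-t/2}<1.$$

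Thus $\kappa(A)>s$. Finally, $d\ge0.99\,m^{1/t}$, so (11) gives
$$s\ge\tfrac18\sqrt m\cdot1.1^t\ge\tfrac18\,m^{1/2+1/(170\log r)}.$$
Since $\log r\le2\log(1601\gamma)$, the theorem follows. $\Box$

The parameter $\gamma$ may depend on $m$. Taking $\gamma=\log n/\log m$ gives the next statement.

**Corollary 5.2.** *If $m\to\infty$, $n>m$ and $\log n=m^{o(1)}$, then $\max_{A\in\mathbb R^{m\times n}}\kappa(A)/\sqrt m\to\infty$.*

## 6 Conclusions

For $n\ge3m$, the coherence, coherence-rank and Babel-type conditions stop at sparsity $O(\sqrt m)$, although the absolute Gram matrix from which they are computed can certify more. No sign-blind condition goes beyond order $m^{2/3}$ for such $n$, under any scaling. This order is attained when $3m\le n\le m^{4/3-\varepsilon}$, and some power gain over $\sqrt m$ is possible at every fixed polynomial width.

Three questions are not settled here. We do not determine the largest order of $\kappa(A)$ for $n\le2m$. For $n=m^\gamma$ with $\gamma>4/3$, we know only that the best exponent lies between $1/2+c/\log(2\gamma)$ and $2/3$. We also do not know whether a sign-blind bound computable in polynomial time can exceed $\sqrt m$ by a power of $m$ when $n\ge3m$.
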